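# Non-negative Spectrum Estimates for Spatial Data with Edge Effect of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stationary data on an $n_1\times\dots\times n_d$ grid with a twice boundedly differentiable spectral density, tapering gives non-negative kernel estimates with edge effect bias $O(\sum n_j^{-2})$, at a cost in variance. We consider any product lag window formed from a continuous, integrable, non-negative definite kernel, with bandwidths $m_j=o(n_j)$. We construct a non-negative quadratic estimate with the same smoothing bias and with edge effect $o(\sum n_j^{-2})$. The edge effect is $O(\sum (m_j/n_j)^s n_j^{-2})$ when the Fourier transform of the kernel has $L^1$ smoothness $s$, and this condition is necessary for any estimate to attain that bound uniformly. Under summability conditions there is no asymptotic cost in variance. With further conditions on the kernel, smoother spectra and an unknown mean are also covered.

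MSC: 62M30, 62M15

Keywords: nonparametric spectrum estimation; edge effect; non-negativity; lower bounds.

## 1. INTRODUCTION

Suppose that a real, zero-mean, covariance stationary field $x_t$, $t\in\mathbb Z^d$, is observed at the $n=\prod_j n_j$ sites with $1\le t_j\le n_j$. Its autocovariances are $\gamma_u=\int_{\Pi^d}f(\lambda)e^{iu.\lambda}d\lambda$, where $\Pi=(-\pi,\pi]$ and the spectral density $f$ is regarded as periodic. Given a kernel $k$ and positive integers $m_j$, the usual estimate of $f$ is

$$\tilde f(\lambda)=(2\pi)^{-d}\sum_u w_n(u)c_ue^{-iu.\lambda},\qquad w_n(u)=\prod_{j=1}^dk(u_j/m_j),\tag{1.1}$$

where $c_u=n^{-1}\sum_tx_tx_{t+u}$, the sum running over observed pairs.

Put $K(y)=(2\pi)^{-1}\int k(v)e^{-ivy}dv$. Replacing $c_u$ by $\gamma_u$ at every lag in (1.1) gives the Fourier series of

$$\bar f(\lambda)=\int_{\mathbb R^d}f\Big(\lambda_1-\frac{y_1}{m_1},\dots,\lambda_d-\frac{y_d}{m_d}\Big)\prod_{j=1}^dK(y_j)\,dy.\tag{1.2}$$

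The bias of an estimate $T$ of $f(\lambda)$ splits as

$$ET-f(\lambda)=\{\bar f(\lambda)-f(\lambda)\}+\{ET-\bar f(\lambda)\}.\tag{1.3}$$

The first term is the smoothing bias, which is fixed by the choice of kernel and bandwidths. The second is the edge effect.

Robinson (2007) found the edge effect of $\tilde f$ to be of order $\sum n_j^{-1}$. Following Dahlhaus and Künsch (1987), he replaced $c_u$ by

$$\sum_th_th_{t+u}x_tx_{t+u}\Big/\sum_th_t^2\tag{1.4}$$

for a taper $h_t$. The resulting estimate $\hat f$ is non-negative when $K\ge0$. His main result, Theorem 3, is proved by way of (1.3), and shows that

$$E\hat f(\lambda)-\bar f(\lambda)=O\Big(\sum_{j=1}^dn_j^{-2}\Big)\tag{1.5}$$

for twice boundedly differentiable $f$. His Theorem 4 shows that the taper inflates the asymptotic variance.

One can do better than (1.5) by using the unbiased autocovariances of Guyon (1982); see Vidal-Sanz (2009) and Kartsioukas, Stoev and Hsing (2023). The estimate can then be negative, and if it is truncated at zero its mean is no longer determined by $f$. Other approaches leave the lag window framework. They include autoregression (Gupta, 2018), periodic imputation (Guinness, 2019) and multitapering (Andén and Romero, 2020).

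If $k$ has bounded support and $K\ge0$, a classical remedy is available. One factorizes the lag window and averages periodograms over overlapping blocks, as in Welch (1967) and Zhurbenko (1986), and the edge effect disappears. This fails for kernels of unbounded support, because truncating them need not preserve non-negative definiteness. Among these is the quadratic spectral kernel

$$k(v)=3(\sin z-z\cos z)/z^3,\qquad z=6\pi v/5,\tag{1.6}$$

which for time series is asymptotically optimal among non-negative definite kernels (Andrews, 1991).

We construct a non-negative quadratic estimate $\check f$ for every continuous integrable $k$ with $K\ge0$. When $m_j/n_j\to0$ and $f$ is twice boundedly differentiable, its edge effect is $o(\sum n_j^{-2})$. If $K$ has $L^1$ smoothness $s$ and $f$ has $r$ bounded derivatives, then

$$E\check f(\lambda)-\bar f(\lambda)=O\Big(\sum_{j=1}^d\Big(\frac{m_j}{n_j}\Big)^sn_j^{-r}\Big).\tag{1.7}$$

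For $r\ge3$ this needs a regularity condition on $K$, which (1.6) satisfies and which cannot simply be omitted. For (1.6) and $r=2$, the bound (1.5) becomes $O(\sum m_j^2/n_j^4)$. No estimate of $f(0)$, of any form, has a smaller order in the worst case, while no choice of taper in (1.4) improves on (1.5). Under summability conditions on the kernel and the cumulants, $\check f$ has the asymptotic variance of the untapered $\tilde f$.

Section 2 contains the approximation result behind the construction. Section 3 defines $\check f$ and gives its bias and variance, and Section 4 allows for an unknown mean. Section 5 gives lower bounds, and Section 6 discusses the scope of the results.

## 2. APPROXIMATION OF THE SPECTRAL WINDOW

Fix an integer $r\ge1$ and a real $s\ge0$. For a function $F$ on $\mathbb R$ write

$$F^\wedge(v)=\int F(y)e^{ivy}dy,\qquad F_{[b]}(y)=bF(by).$$

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Define $\Phi$ by $\Phi^\wedge=\chi$, and put $\Psi=\Phi_{[2]}-\Phi$. The letters $C,c$ denote generic positive constants.

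**Assumption 1:** $k$ is real, even, continuous and integrable, $k(0)=1$, and $K\ge0$.

**Assumption 2:** $\|\Psi_{[2^l]}*K\|_1=O(2^{-ls})$ as $l\to\infty$.

**Assumption 3:** Either $r\le2$, or there is $c_0>0$ with the following property. For all small $\delta>0$, $K$ vanishes outside a union of disjoint intervals $I$ with lengths in $[\delta,2\delta]$, each satisfying $\int_IK\ge c_0\delta\sup_IK$.

For continuous $k$, Assumption 1 follows from Robinson's Assumptions 1, 2 and 8, since non-negative definiteness on the lattices $\mathbb Z/m_j$ passes to $\mathbb R$. It makes $K$ an even, uniformly continuous probability density that vanishes at infinity.

Assumption 2 is vacuous for $s=0$. For $s>0$ it says that $K$ lies in the Besov space $B^s_{1,\infty}$. It holds for integer $s\ge1$ if $K^{(s-1)}$ has bounded variation, because $\Psi$ is the $s$-th derivative of a Schwartz function. For (1.6), $K$ is proportional to $\{1-(5y/6\pi)^2\}_+$, so Assumption 2 holds with $s=2$. Assumption 3 then holds for all $r$, with $c_0=1/2$, by concavity of $K$ on its support.

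Let $\mathcal P_R$ be the set of continuous, integrable $S\ge0$ with $S^\wedge(v)=0$ for $|v|\ge R$. We measure error by a distance of the type introduced by Zolotarev (1976):

$$\zeta(D)=\sup\Big\{\Big|\int D\phi\Big|:\ \phi\text{ bounded and }r\text{ times differentiable},\ |\phi^{(r)}|\le1\Big\}.$$

**Proposition 1** *Let Assumptions 1–3 hold. For all large $R$ there are even functions $S^0\in\mathcal P_{\sqrt R}$ and $S^1\in\mathcal P_R$ such that $S=S^0+S^1$ is a probability density and, as $R\to\infty$:*

*(i) $R^r\zeta(S-K)$ is both $o(1)$ and $O(R^{-s})$;*

*(ii) $\|S^0-K\|_1+\|S^1\|_1\to0$;*

*(iii) $S\le\Lambda*K$ for some $\Lambda\ge0$, depending on $R$, with $\|\Lambda\|_1\le C$.*

The proof cuts $K$ into local pieces and replaces each by a band-limited non-negative function with the same moments of order below $r$. Pieces are treated differently according to whether they are large or small relative to their error of polynomial approximation. A division of this kind is familiar from monotone approximation (DeVore, 1977).

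Fix an integer $p>\max(s,1)$ and put

$$\omega(z)=1+z^2,\qquad\rho=\omega^{-p-2},\qquad a=p+2r+2.$$

We often use $\omega(y+z)\le2\omega(y)\omega(z)$. With $\psi(z)=z^{-1}\sin\{z/(2a)\}$, let $J^\circ$ be the multiple of

$$\psi(z)^{2a}+\psi(z+a\pi)^{2a}+\psi(z-a\pi)^{2a}$$

for which $J=\omega^rJ^\circ$ integrates to 1. The three terms have no common zero, and $\sin^{2a}+\cos^{2a}$ is bounded away from zero. Hence

$$c\omega^{-a}\le J^\circ\le C\omega^{-a},\qquad c\rho\le\omega^rJ\le C\rho.\tag{2.1}$$

Both functions are even. Multiplication by a polynomial does not enlarge the support of a Fourier transform, so $PJ^\circ\in\mathcal P_1$ for every polynomial $P\ge0$ of degree at most $2a-2$. In particular $J\in\mathcal P_1$, and Poisson summation gives

$$\sum_{i\in\mathbb Z}J(y-i)=1.\tag{2.2}$$

Let $\Sigma$ be the closed cone of non-negative polynomials of degree at most $2p$, and $\mathcal V$ the space of real polynomials of degree below $r$. For small $\delta>0$ set $G(y)=K(\delta y)$ and

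$$M_i=\int\rho(z)G(i+z)dz,\qquad\eta_i=\min_{\sigma\in\Sigma}\int\rho(z)|G(i+z)-\sigma(z)|dz.$$

Taking $\sigma=0$ shows that $\eta_i\le M_i$.

**Lemma 1** *Under Assumptions 1 and 2, as $\delta\to0$, $\sup_i\eta_i\to0$, and $\delta\sum_i\eta_i$ is both $o(1)$ and $O(\delta^s)$.*

**Proof:** For the first claim take $\sigma=G(i)$ and use boundedness and uniform continuity of $K$.

Next let $g\ge0$ be smooth with $g^{(p)}$ integrable. Let $P_i$ be the Taylor polynomial of degree $p-1$ of $g(i+z)$ at $z=0$, and put $\mu_i=\int|g^{(p)}(i+y)|\omega(y)^{-1}dy$. Then

$$|g(i+z)-P_i(z)|\le|z|^{p-1}\int_{|y|\le|z|}|g^{(p)}(i+y)|dy\le\mu_i\omega(z)^p.$$

Thus $P_i+\mu_i\omega^p$ belongs to $\Sigma$ and differs from $g(i+\cdot)$ by at most $2\mu_i\omega^p$. Summing over $i$ gives $\sum\eta_i\le C(\|G-g\|_1+\|g^{(p)}\|_1)$. After rescaling,

$$\delta\sum_i\eta_i\le C\big(\|K-g\|_1+\delta^p\|g^{(p)}\|_1\big)\tag{2.3}$$

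for every such $g$. Since these $g$ approximate $K$ in $L^1$, the left side is $o(1)$. This settles the case $s=0$.

For $s>0$ write $K=\sum_{l\ge-1}\Delta_l$, where $\Delta_{-1}=\Phi*K$ and $\Delta_l=\Psi_{[2^l]}*K$ for $l\ge0$. Since $\Delta_l=\Phi_{[2^{l+2}]}*\Delta_l$,

$$\|\Delta_l^{(i)}\|_1\le C2^{l(i-s)},\qquad0\le i\le p.\tag{2.4}$$

If $s<2$, let $g$ be the convolution of $K$ with the $N(0,\delta^2)$ density. By (2.4), the contribution of $\Delta_l$ to the right side of (2.3) is at most $C2^{-ls}\min\{1,(2^l\delta)^2\}$. These bounds sum to $O(\delta^s)$.

If $s\ge2$, put $e=\sum_{2^l\delta>1}\Delta_l$. By (2.4),

$$\|e\|_1+\delta\|e'\|_1+\delta^p\|(K-e)^{(p)}\|_1\le C\delta^s.$$

The supremum $e_i$ of $|e|$ on $[(i-1)\delta,(i+1)\delta]$ is at most the integral of $|e|/\delta+|e'|$ over that interval. Hence $\delta\sum e_i\le C\delta^s$. The smooth function

$$g(y)=K(y)-e(y)+\sum_ie_i\chi(y/\delta-i)$$

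satisfies $g\ge K\ge0$, and makes the right side of (2.3) $O(\delta^s)$. □

**Lemma 2** *Let $V\ge0$ be integrable. If $r\ge3$, suppose that $V$ vanishes outside a union of disjoint intervals $I$ with lengths in $[1,2]$, each satisfying $\int_IV\ge c_1\sup_IV$, where $c_1>0$. There are $A\ge1$ and $C$, depending only on $r,p,c_1$, and a function $V^*$ with $V/2\le V^*\le3V/2$, such that $U=J_{[A]}*V^*$ satisfies*

$$U\in\mathcal P_A,\qquad\int U=\int V,\qquad\zeta(U-V)\le C\int V.$$

**Proof:** For $r\le2$ take $A=1$ and $V^*=V$. Since $J$ is even, $|\phi^{(r)}|\le1$ implies $|J*\phi-\phi|\le C$, which gives the result.

For $r\ge3$, fix $I$ with $\int_IV>0$, and give $\mathcal V$ the supremum norm on $I$. By the Remez inequality there is $\epsilon>0$, depending only on $r,c_1$, such that $\{y\in I:|P(y)|<\epsilon\|P\|\}$ has measure at most $c_1/2$ for all $P\in\mathcal V$. This set carries at most half of $\int_IV$, so

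$$\int_IP^2V\ge c\|P\|^2\int_IV.\tag{2.5}$$

The map $\mathcal JP=J_{[A]}*P$ on $\mathcal V$ is within $C/A$ of the identity. For large $A$, so is its inverse. By (2.5) there is a unique $Z\in\mathcal V$ with

$$\int_IPZV=\int_I(\mathcal J^{-1}P-P)V,\qquad P\in\mathcal V.$$

Taking $P=Z$ gives $\|Z\|\le C/A$, which is at most $1/2$ for large $A$. Put $V^*=(1+Z)V$ on $I$. Then $\int_I(\mathcal JP)V^*=\int_IPV$ for all $P\in\mathcal V$, including $P=1$.

If $|\phi^{(r)}|\le1$, subtract from $\phi$ its Taylor polynomial of degree $r-1$ at a point of $I$. Since $J$ has a finite $r$-th absolute moment,

$$\Big|\int_I(J_{[A]}*\phi)V^*-\int_I\phi V\Big|\le C\int_IV.$$

Summing over $I$ completes the proof. □

**Lemma 3** *Under Assumptions 1 and 3 there is a constant $A\ge1$ such that, for all small $\delta$, some $U\in\mathcal P_A$ satisfies $\int U=\int G$ and*

$$\zeta(U-G)\le C\sum_i\eta_i,\qquad|U(y)-\Phi_{[A]}*G(y)|\le C\sum_i\frac{\eta_i}{\omega(y-i)}.\tag{2.6}$$

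**Proof:** Put $V_i(z)=J(z)G(i+z)$. By (2.1), $J$ varies by a bounded factor on intervals of length 2. Lemma 2 therefore applies to every $V_i$, with constants $A,C$ free of $i$ and $\delta$. We construct $U_i\in\mathcal P_A$ with

$$\int U_i=\int V_i,\qquad\zeta(U_i-V_i)+\int\omega|U_i-V_i|\le C\eta_i.\tag{2.7}$$

Let $\epsilon\in(0,1/2)$ be a constant, to be chosen below.

Suppose first that $\eta_i\ge\epsilon M_i$, and take $U_i$ from Lemma 2. Both $\zeta(U_i-V_i)$ and $\int\omega U_i$ are at most $C\int\omega V_i\le CM_i$. This gives (2.7).

Suppose instead that $\eta_i<\epsilon M_i$. Let $\sigma$ attain $\eta_i$, so that $M_i/2\le\int\rho\sigma\le2M_i$. Now use the norm $\|P\|=\sup_{\mathbb R}|P|/\omega^r$ on $\mathcal V$. The unit sphere of $\mathcal V$ and the set $\{\sigma\in\Sigma:\int\rho\sigma=1\}$ are compact, whence

$$\int J^\circ\sigma P^2\ge cM_i\|P\|^2,\qquad P\in\mathcal V.$$

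There is thus a unique $Z\in\mathcal V$ with

$$\int J^\circ\sigma ZP=\int(V_i-J\sigma)P,\qquad P\in\mathcal V.\tag{2.8}$$

By (2.1) the right side is at most $C\eta_i\|P\|$ in absolute value. Taking $P=Z$ gives $\|Z\|\le C\eta_i/M_i$, with $C$ free of $\epsilon$. Choose $\epsilon$ so that this bound is at most 1. Then $\omega^r+Z\ge0$, and so

$$U_i=J^\circ\sigma(\omega^r+Z)\in\mathcal P_1.$$

By (2.8), $U_i-V_i$ is orthogonal to $\mathcal V$. By (2.1),

$$\int\omega^r|U_i-V_i|\le C\eta_i+C\|Z\|\int\rho\sigma\le C\eta_i.$$

Taylor expansion of $\phi$ at zero now gives (2.7).

The series $U=\sum_iU_i(\cdot-i)$ converges in $L^1$. Its sum has the continuous version $\Phi_{[A]}*U\in\mathcal P_A$. By (2.2), $G=\sum_iV_i(\cdot-i)$, so (2.7) gives $\int U=\int G$ and the first bound in (2.6). For the second, convolve $U-G$ with $\Phi_{[A]}$ and use $|\Phi_{[A]}(y-i-z)|\le C\omega(z)/\omega(y-i)$. □

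**Proof of Proposition 1:** Take $\delta=A/R$ in Lemma 3, and let $F$ be the even part of $U(\cdot/\delta)$. It is a probability density in $\mathcal P_R$, and

$$\zeta(F-K)\le C\delta^{r+1}\sum_i\eta_i.\tag{2.9}$$

By (2.6), Lemma 1 and uniform continuity of $K$, we have $F\to K$ uniformly. Using $\eta_i\le M_i$ and $\sum_i\rho(z-i)/\omega(y-i)\le C/\omega(y-z)$ in (2.6), we also get

$$F\le C(1/\omega)_{[1/\delta]}*K.$$

Next apply Lemma 2 to $K(\delta_0\,\cdot)$ for one fixed small $\delta_0$, rescale, and take the even part. This gives a fixed $b$ and a fixed even probability density $H\in\mathcal P_b$ with

$$\zeta(H-K)<\infty,\qquad c\omega^{-a}\le\tfrac12J_{[b]}*K\le H\le\tfrac32J_{[b]}*K.$$

For $R\ge b$ put

$$S=(1-\epsilon_R)F+\epsilon_RH,\qquad\epsilon_R=R^{-r-s-1}.$$

Then (i) follows from (2.9) and Lemma 1, and (iii) from the upper bounds on $F$ and $H$. Also $S\to K$ uniformly, and hence in $L^1$ by Scheffé's lemma.

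It remains to split $S$. Given $\tau>0$, choose an even, smooth, compactly supported $g$ with $\int g^2>1-\tau$ and $g^2<K$ on the support of $g$. A fine mollification of $(\sqrt K-\epsilon)_+$, for small $\epsilon$, has these properties. Put

$$S^0=\big(\Phi_{[\sqrt R/4]}*g\big)^2\in\mathcal P_{\sqrt R}.$$

Since $g^\wedge$ is a Schwartz function, $|\Phi_{[\sqrt R/4]}*g-g|\le C_NR^{-N}\omega^{-N}$ for every $N$. Off the support of $g$, therefore, $S^0\le\epsilon_RH\le S$ for large $R$. On the support, $S-S^0$ converges uniformly to $K-g^2$, which has a positive minimum there. Thus, for large $R$, $S^1=S-S^0\in\mathcal P_R$ and $\int S^1<2\tau$. Letting $\tau\to0$ slowly enough as $R\to\infty$ gives (ii). □

## 3. BLOCK SPECTRUM ESTIMATES

Put $\kappa=1/(16d)$ and $R_j=\kappa n_j/m_j$. Suppose each $R_j\ge1$ is large enough for Proposition 1, and denote the resulting functions by $S_j^0$, $S_j^1$ and $S_j$. Define a short and a long block length,

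$$\ell_j^0=\lceil m_j\sqrt{R_j}\rceil,\qquad\ell_j^1=\lceil\kappa n_j\rceil.$$

For $\iota=0,1$, the sequence $w_j^\iota(u)=(S_j^\iota)^\wedge(u/m_j)$ is real, even and non-negative definite, and it vanishes for $|u|\ge\ell_j^\iota$. By the Fejér–Riesz theorem, such a sequence can be written

$$w_j^\iota(u)=\sum_va_j^\iota(v)a_j^\iota(v+u),\tag{3.1}$$

with $a_j^\iota$ real and supported on $\{0,\dots,\ell_j^\iota-1\}$.

For $\iota\in\{0,1\}^d$ let $a_\iota(v)=\prod_ja_j^{\iota_j}(v_j)$. Let $\mathcal T_\iota$ be the set of $t$ with $1\le t_j\le n_j-\ell_j^{\iota_j}+1$ for all $j$. Our estimate is

$$\check f(\lambda)=(2\pi)^{-d}\sum_{\iota\in\{0,1\}^d}\frac1{|\mathcal T_\iota|}\sum_{t\in\mathcal T_\iota}\Big|\sum_va_\iota(v)x_{t+v}e^{iv.\lambda}\Big|^2.\tag{3.2}$$

It uses only observed values and is non-negative. The short blocks carry almost all of the weight and determine the variance. The long blocks supply the small correction that reduces the bias.

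**Assumption 4:** $x_t$ is covariance stationary with mean zero, and $f$ is continuous and $r$ times differentiable in each argument separately, with $|\partial^rf/\partial\lambda_j^r|\le L$ for all $j$.

**Theorem 1** *Let Assumptions 1–4 hold. There are $y_0>0$ and a function $\theta$, depending only on $k,r,s,d$, such that whenever $\max_jm_j/n_j\le y_0$,*

$$\sup_\lambda|E\check f(\lambda)-\bar f(\lambda)|\le L\sum_{j=1}^d\theta\Big(\frac{m_j}{n_j}\Big)n_j^{-r}.\tag{3.3}$$

*As $y\to0$, $\theta(y)\to0$ and $\theta(y)=O(y^s)$.*

**Proof:** By (3.1),

$$E\check f(\lambda)=(2\pi)^{-d}\sum_u\Big\{\prod_jS_j^\wedge(u_j/m_j)\Big\}\gamma_ue^{-iu.\lambda}.$$

This equals (1.2) with $K(y_j)$ replaced by $S_j(y_j)$, since both are continuous and have the same Fourier coefficients. Make the replacement one coordinate at a time. At step $j$ the other factors are probability densities, and the $r$-th derivative of the $f$ factor with respect to $y_j$ is bounded by $Lm_j^{-r}$. Hence

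$$|E\check f(\lambda)-\bar f(\lambda)|\le L\sum_jm_j^{-r}\zeta(S_j-K)=L\kappa^{-r}\sum_jR_j^r\zeta(S_j-K)\,n_j^{-r}.$$

Now apply Proposition 1(i). □

When $r=2$ and $s=0$, Assumptions 2 and 3 hold automatically. Thus the remainder in Robinson's Theorem 3 becomes $o(\sum n_j^{-2})$ when $\hat f$ is replaced by $\check f$. The only additions to his hypotheses are continuity of $k$ and $m_j/n_j\to0$, which is his Assumption 5.

For the variance we need two more conditions.

**Assumption 5:** $\sum_{u\in\mathbb Z}|k(u/m)|\le Cm$ for all positive integers $m$.

**Assumption 6:** $x_t$ is fourth-order stationary with mean zero, and its autocovariances and fourth cumulants are absolutely summable.

Assumption 5 holds if $|k|$ has a non-increasing integrable majorant on $[0,\infty)$, as (1.6) does.

**Theorem 2** *Let Assumptions 1–3, 5 and 6 hold, and let $m_j/n_j\to0$ for all $j$. Then, uniformly in $\lambda$,*

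$$\operatorname{var}\{\check f(\lambda)-\tilde f(\lambda)\}=o\Big(\prod_j\frac{m_j}{n_j}\Big),\qquad\operatorname{var}\check f(\lambda)=\operatorname{var}\tilde f(\lambda)+o\Big(\prod_j\frac{m_j}{n_j}\Big).$$

**Proof:** By Assumption 6, the covariance matrix of the products $x_tx_{t'}$ has bounded absolute row sums. With $\|\cdot\|$ the Frobenius norm, it follows that

$$\operatorname{var}\Big(\sum_{t,t'}Q(t,t')x_tx_{t'}\Big)\le C\|Q\|^2\tag{3.4}$$

for every real matrix $Q$.

Apart from the entrywise factor $(2\pi)^{-d}\cos\{(t-t').\lambda\}$, the matrices of $\tilde f$ and $\check f$ are $\bigotimes_j\tilde Q_j$ and $\bigotimes_j(Q_j^0+Q_j^1)$. Here, with $N_j^\iota=n_j-\ell_j^\iota+1$,

$$\tilde Q_j(t,t')=\frac1{n_j}k\Big(\frac{t-t'}{m_j}\Big),\qquad Q_j^\iota(t,t')=\frac1{N_j^\iota}\sum_{\tau=1}^{N_j^\iota}a_j^\iota(t-\tau)a_j^\iota(t'-\tau).$$

Write $k_j(u)=k(u/m_j)$. Using (3.1),

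$$\|\tilde Q_j\|^2\le\frac1{n_j}\sum_uk_j(u)^2,\qquad\|Q_j^\iota\|^2\le\frac1{N_j^\iota}\sum_uw_j^\iota(u)^2,$$

$$\operatorname{tr}(Q_j^0\tilde Q_j)=\frac1{n_j}\sum_uw_j^0(u)k_j(u).$$

Consequently

$$\|Q_j^0-\tilde Q_j\|^2\le\frac1{n_j}\sum_u\{w_j^0(u)-k_j(u)\}^2+\Big(\frac1{N_j^0}-\frac1{n_j}\Big)\sum_uw_j^0(u)^2.\tag{3.5}$$

The periodic function $\sum_lK(y+2\pi lm_j)$ has Fourier coefficients $k_j(u)/(2\pi m_j)$. By Assumption 5 it is bounded almost everywhere, uniformly in $m_j$. Proposition 1(iii) then gives

$$\sum_l(K+S_j)(y+2\pi lm_j)\le C\quad\text{a.e.}\tag{3.6}$$

By Parseval's identity, whenever $|D|\le K+S_j$,

$$\sum_u|D^\wedge(u/m_j)|^2\le Cm_j\|D\|_1.$$

Apply this to $K$, $S_j^0$, $S_j^1$ and $S_j^0-K$. We have $N_j^0/n_j\to1$ and $N_j^1\ge n_j/2$, so (3.5) and Proposition 1(ii) yield

$$\|\tilde Q_j\|^2=O(m_j/n_j),\qquad\|Q_j^0+Q_j^1-\tilde Q_j\|^2=o(m_j/n_j).$$

The Frobenius norm is multiplicative over tensor products. Hence (3.4) gives the first claim, and also $\operatorname{var}\tilde f(\lambda)=O(\prod m_j/n_j)$. The second claim follows by the Cauchy–Schwarz inequality. □

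Thus the inflation factor in Robinson's Theorem 4 is absent. Moreover, any limit distribution for $(\prod n_j/m_j)^{1/2}\{\tilde f(\lambda)-E\tilde f(\lambda)\}$ carries over to $\check f$.

## 4. UNKNOWN MEAN

Suppose that we observe $\mu+x_t$ with $\mu$ unknown. Robinson (2007, Section 5) notes that subtracting the sample mean adds a bias of order $\prod m_j/n_j$, which can exceed (3.3). Fioravanti and Jentsch (2026) correct the corresponding bias in sample autocovariances, without a guarantee of non-negative definiteness. For (3.2) we can arrange that the required correction is itself non-negative.

Let $g$ be smooth with values in $[0,1]$, equal to 1 on $[3\kappa,1-3\kappa]$ and to 0 outside $[2\kappa,1-2\kappa]$. Let the weights $q_t$ be proportional to $\prod_jg(t_j/n_j)$ and sum to 1. Since $\kappa n_j\ge1$,

$$\sum_tq_t^2\le\max_tq_t\le(1-7\kappa)^{-d}n^{-1}\le2/n.$$

With $A_\iota(\lambda)=\sum_va_\iota(v)e^{iv.\lambda}$, we therefore have

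$$\xi_\iota(\lambda)=|A_\iota(\lambda)|^2\Big(\frac2{|\mathcal T_\iota|}-\sum_tq_t^2\Big)\ge0.$$

On the grid let $b_t$ be proportional to $\prod_j\sin\{2\pi t_j/(n_j+1)\}$, with $\sum b_t^2=1$, and let $b_t=0$ elsewhere. Then $\sum b_t=0$.

Define $f^\dagger(\lambda)$ by replacing $x_t$ in (3.2) with $x_t-\bar x$, where $\bar x=\sum q_tx_t$, and adding

$$(2\pi)^{-d}\sum_\iota\xi_\iota(\lambda)\Big(\sum_tb_tx_t\Big)^2.$$

This estimate is non-negative. It is unchanged when a constant is added to the data, so it can be computed from $\mu+x_t$.

**Theorem 3** *Let Assumptions 1–5 hold, let $\max_jm_j/n_j\le y_0$, and suppose that $|f(\nu)-f(0)|\le L'\sum_j\nu_j^2$ on $\Pi^d$. Then*

$$\sup_\lambda|Ef^\dagger(\lambda)-E\check f(\lambda)|\le CL'\Big(\prod_j\frac{m_j}{n_j}\Big)\sum_jn_j^{-2}.\tag{4.1}$$

*Theorem 2, under its own assumptions, also holds with $f^\dagger$ in place of $\check f$.*

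**Proof:** Fix $\iota$, drop it from the notation, and ignore the common factor $(2\pi)^{-d}$. By (3.1) and (3.6), $\sup|A|^2\le C\prod m_j$. Hence $\xi(\lambda)\le C\prod m_j/n_j$.

Put $W(\nu)=\sum q_te^{it.\nu}$ and $B(\nu)=\sum b_te^{it.\nu}$. The expectation of term $\iota$ changes by $\int_{\Pi^d}(D+\xi|B|^2)f$, where

$$D(\nu)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}|e^{it.\nu}A(\lambda+\nu)-A(\lambda)W(\nu)|^2-|A(\lambda+\nu)|^2.$$

For each $v$ in the block, $\mathcal T+v$ contains the support of $q$. So $\sum_{t\in\mathcal T}q_{t+v}=1$, and Parseval's identity gives

$$(2\pi)^{-d}\int D=|A(\lambda)|^2\sum_tq_t^2-\frac{2|A(\lambda)|^2}{|\mathcal T|}=-\xi(\lambda).$$

Thus $D+\xi|B|^2$ integrates to zero, and we may replace $f$ by $f-f(0)$.

Summation by parts, four times in each coordinate, gives

$$|D(\nu)|\le3\sup|A|^2\,|W(\nu)|\le C\prod_jm_j(1+n_j|\nu_j|)^{-4}.$$

Hence $\int\nu_j^2|D|\le Cn_j^{-2}\prod_im_i/n_i$. Also, with $e_j$ the $j$-th unit vector,

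$$\int\nu_j^2|B|^2\le C\sum_t(b_{t+e_j}-b_t)^2\le Cn_j^{-2}.$$

This proves (4.1).

For the variance, let $\bar y$ be the average over $t\in\mathcal T$ of the inner sums in (3.2). Its coefficient vector has Euclidean norm at most $|\mathcal T|^{-1/2}\sup|A|$. Term $\iota$ itself changes by

$$-2\operatorname{Re}\{\overline{A(\lambda)}\,\bar y\}\bar x+|A(\lambda)|^2\bar x^2+\xi(\lambda)\Big(\sum b_tx_t\Big)^2.$$

Each of these quadratic forms has Frobenius norm $O(\prod m_j/n_j)$. By (3.4), $\operatorname{var}(f^\dagger-\check f)=O(\prod m_j^2/n_j^2)$, which suffices. □

Because $f$ is even, the added condition on $f$ holds whenever $f$ is twice boundedly differentiable. With $r=2$ and $m_j/n_j\to0$, the edge effect and the mean correction together are then $o(\sum n_j^{-2})$.

## 5. LOWER BOUNDS

We return to a known zero mean and work at $\lambda=0$. Let $\mathcal C_r$ be the set of spectral densities with $0\le f\le2$ that satisfy Assumption 4 with $L=1$. For any statistic $T$ of the observations put

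$$\mathcal E(T)=\sup_{f\in\mathcal C_r}|E_fT-\bar f(0)|,$$

where $E_f$ refers to the Gaussian field with spectral density $f$. Set $\mathcal E(T)=\infty$ if one of these expectations does not exist.

**Theorem 4** *Let Assumption 1 hold.*

*(i) Let $\hat f$ be formed from (1.4) with any nonzero real array $h_t$ on the grid. If $k(1/m_j)\ge1/2$ for all $j$, then $\mathcal E(\hat f(0))\ge c\sum_jn_j^{-2}$, with $c$ depending only on $d$.*

*(ii) For the kernel (1.6) and $m_j\le n_j$, every statistic $T$ satisfies $\mathcal E(T)\ge c\sum_j(m_j/n_j)^2n_j^{-r}$, with $c$ depending only on $d$ and $r$.*

**Proof:** (i) For $f(\nu)=1+d^{-1}\sum_j\cos\nu_j$,

$$\bar f(0)-E\hat f(0)=\frac1d\sum_jk(1/m_j)\Big(1-\frac{\sum_th_th_{t+e_j}}{\sum_th_t^2}\Big).$$

The ratio is at most $\cos\{\pi/(n_j+1)\}$, which is half the largest eigenvalue of the adjacency matrix of a path on $n_j$ vertices. This gives the bound.

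(ii) For an integer $u\ge n_j$, the densities $1$ and $1+u^{-r}\cos(u\nu_j)$ lie in $\mathcal C_r$ and give the observations the same distribution. Hence

$$2\mathcal E(T)\ge u^{-r}|k(u/m_j)|.$$

Take $u$ to be the least multiple of $5m_j$ that is at least $n_j$. Then $u\le6n_j$ and $|k(u/m_j)|=3\{5m_j/(6\pi u)\}^2$. Averaging over $j$ completes the proof. □

For a general kernel, say that a class of statistics *attains order $s$* if there are $C$ and $y_1>0$ with the following property. Whenever $\max_jm_j/n_j\le y_1$, the class contains a $T$ with

$$\mathcal E(T)\le C\sum_j(m_j/n_j)^sn_j^{-r}.\tag{5.1}$$

**Theorem 5** *Let Assumptions 1 and 3 hold, and let $s>0$. The following are equivalent:*

*(a) the class of all statistics attains order $s$;*

*(b) Assumption 2 holds;*

*(c) the class of non-negative quadratic forms attains order $s$.*

**Proof:** Theorem 1 shows that (b) implies (c), and clearly (c) implies (a).

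Assume (a). Fix $R=2^l\ge1/y_1$, and take $m_j=m$ and $n_j=Rm$ for all $j$. Let $\beta$ have period $2\pi m$ and equal the sign of $\Psi_{[R]}*K$ on $(-\pi m,\pi m)$. The even function $\phi=\Psi_{[R]}*\beta$ satisfies $|\phi|\le C$ and $|\phi^{(r)}|\le CR^r$. For a small constant $c$, therefore,

$$f(\nu)=1+c(Rm)^{-r}\phi(m\nu_1)$$

lies in $\mathcal C_r$. Since $\Psi^\wedge$ vanishes on $[-1,1]$, this $f$ has the same autocovariances as the constant density 1 at all observed lags. The two densities give the same $ET$, so (5.1) implies

$$\Big|\int\beta\,(\Psi_{[R]}*K)\Big|=\Big|\int K\phi\Big|\le CR^{-s}.$$

As $m\to\infty$ the left side tends to $\|\Psi_{[R]}*K\|_1$. This proves (b). □

In Robinson's case $r=2$, Assumption 3 is void. For every kernel satisfying Assumption 1, then, non-negative quadratic forms attain exactly the same orders as arbitrary statistics. For smoother spectra some further condition on $K$ is needed.

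**Theorem 6** *For every $r\ge3$ and $s>1$ there is a kernel satisfying Assumptions 1, 2 and 5 for which non-negative quadratic forms do not attain order $s$.*

**Proof:** Let $\varphi$ be a smooth even probability density supported on $[-1,1]$. With $c_2$ a normalizing constant, put

$$K(y)=c_2\sum_{l\ge1}2^{-ls}\{\varphi_{[2^l]}(y-4l)+\varphi_{[2^l]}(y+4l)\}.$$

Then $|k(v)|\le C\sum_l2^{-ls}/\omega(2^{-l}v)$. This majorant is monotone and integrable on $[0,\infty)$, so Assumptions 1 and 5 hold. Assumption 2 follows from

$$\|\Psi_{[b]}*\varphi_{[2^l]}\|_1\le C\min\{1,(2^l/b)^p\}.$$

Suppose that non-negative quadratic forms attain order $s$. Fix a positive integer $i$, put $R=2^{l-i}$, and let $l\to\infty$. Take $m_j=m$ and $n_j=Rm$, with $m$ so large that $\pi m>4l+2$ and $K$ has mass at most $R^{-r-s}$ outside $[-\pi m,\pi m]$.

The form $T$ in (5.1) is a sum of squares of linear forms. For a density $f(\nu)=\phi(m\nu_1)$, its mean is therefore $\int_{-\pi m}^{\pi m}S\phi$. Here $S\ge0$ is an even trigonometric polynomial of period $2\pi m$ with frequencies in $(-R,R)$.

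Apply (5.1) to the densities $1$ and $1+cm^{-r}\phi(m\nu_1)$. This gives

$$\int_{-\pi m}^{\pi m}S\le C,\qquad\Big|\int_{-\pi m}^{\pi m}S\phi-\int_{\mathbb R}K\phi\Big|\le CR^{-r-s}$$

for even $\phi$ of period $2\pi m$ with $\phi$ and $\phi^{(r)}$ bounded by a fixed constant. Use the two such functions that equal $\chi(y-4l)$ and $(y-4l)^2\chi(y-4l)$ on $[0,\pi m]$. Writing $X(y)=S(4l+y)\chi(y)$ and $M=c_22^{-ls}$, and using $r\ge3$, we obtain

$$\int X=M\{1+o(1)\},\qquad\int y^2X\le MR^{-2}\{4^{-i}+o(1)\}.\tag{5.2}$$

On the other hand $S=\Phi_{[R]}*S$, and $S$ has bounded integral over every unit interval. For $|y|\le1/2$ and large $l$, the rapid decay of $\Phi$ gives

$$X(y)\le R\|\Phi\|_\infty\int X+O(R^{-s})\le C_1RM,\qquad C_1=2\|\Phi\|_\infty.$$

So the interval $|y|\le1/(4C_1R)$ carries at most $M/2$ of the mass of $X$, and

$$\int y^2X\ge\frac{M\{1+o(1)\}}{32C_1^2R^2}.$$

This contradicts (5.2) once $4^i>32C_1^2$. □

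## 6. FINAL COMMENTS

1. The gains are in the edge effect, the mean correction and the variance constant. The smoothing bias in (1.3) is unchanged, so when it dominates the bias, the rate of convergence of the mean squared error is unchanged too. The constants have not been optimized, and no claim is made about small samples.

2. The smoothness of $f$ need not be known exactly. Taylor expansions of lower order in Lemmas 2 and 3 show that the estimate constructed for a given $r$ also satisfies Theorem 1 with any smaller positive integer in place of $r$.

3. For vector $x_t$, replace each squared modulus in (3.2) by an outer product. The estimate is then non-negative definite, as is required for studentizing means. The proof of Theorem 1 applies to the real and imaginary parts of each entry.

4. The product form of $w_n$ is used in (3.1). In several variables a non-negative trigonometric polynomial need not be a sum of squares of the same degree; see Bach and Rudi (2023) and Zhao and Gan (2026) for degree bounds. Windows that are not of product form are not covered here.

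## REFERENCES

Andén, J., Romero, J.L., 2020. Multitaper estimation on arbitrary domains. SIAM J. Imaging Sci. 13, 1565–1594.

Andrews, D.W.K., 1991. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. Econometrica 59, 817–858.

Bach, F., Rudi, A., 2023. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889.

Dahlhaus, R., Künsch, H., 1987. Edge effects and efficient parameter estimation for stationary random fields. Biometrika 74, 877–882.

DeVore, R.A., 1977. Monotone approximation by polynomials. SIAM J. Math. Anal. 8, 906–921.

Fioravanti, A., Jentsch, C., 2026. Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

Guinness, J., 2019. Spectral density estimation for random fields via periodic embeddings. Biometrika 106, 267–286.

Gupta, A., 2018. Autoregressive spatial spectral estimates. J. Econometrics 203, 80–95.

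Guyon, X., 1982. Parameter estimation for a stationary process on a d-dimensional lattice. Biometrika 69, 95–105.

Kartsioukas, R., Stoev, S., Hsing, T., 2023. Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

Robinson, P.M., 2007. Nonparametric spectrum estimation for spatial data. J. Statist. Plann. Inference 137, 1024–1034.

Vidal-Sanz, J.M., 2009. Automatic spectral density estimation for random fields on a lattice via bootstrap. TEST 18, 96–114.

Welch, P.D., 1967. The use of fast Fourier transform for the estimation of power spectra. IEEE Trans. Audio Electroacoust. 15, 70–73.

Zhao, Y., Gan, T., 2026. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

Zhurbenko, I.G., 1986. The Spectral Analysis of Time Series. North-Holland, Amsterdam.

Zolotarev, V.M., 1976. Metric distances in spaces of random variables and their distributions. Math. USSR Sbornik 30, 373–401.
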